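# Neuron Coalescence in Two-layer ReLU Networks under Continual Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained on one task after another lose the ability to fit new tasks, and wider networks lose it later. This paper determines how much later for a two-layer ReLU network whose layers are both trained by gradient flow with weight decay. The tasks are independent random rotations of a dataset made of orthogonally separable blocks, and the input dimension is at least polylogarithmic in the width $h$. From every balanced state, for every positive weight decay and task length, the neurons merge into two directions within $O(\log h)$ tasks. The network then fits new tasks no better than a network with two neurons, although no neuron is permanently dead. For random initialization and long tasks, the transition occurs at task $\log h/\log(1/q)\pm O(\log\log h)$, where $q$ is an explicit Gaussian probability determined by the data. Keeping plasticity for $k$ tasks therefore requires width exponential in $k$.

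## 1 Introduction

In reinforcement learning and continual learning, a neural network is trained on a stream of tasks. Over time it stops fitting tasks that a freshly initialized network fits easily (Lyle et al., 2023; Dohare et al., 2024). This *loss of plasticity* is accompanied by dormant units (Sokar et al., 2023), growing weights and declining feature rank. Weight decay controls the growth, but Kumar et al. (2024) warn that it may itself collapse the rank. Another natural remedy is width. In experiments, width delays the loss without removing it (Lyle et al., 2023; Lewandowski et al., 2023). In the kernel regime, the loss vanishes at infinite width (arXiv:2612.25645).

For networks that learn features, Joudaki et al. (2026) prove that states with duplicated units are invariant under gradient training, and propose them as a cause of lost plasticity. They leave the stability of these states open, and their experiments suggest that such states often behave like saddles. Two questions remain. Does training reach duplicated states from a generic initialization? If so, how many tasks does width $h$ buy?

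**Paper contributions:** We answer both questions for two-layer ReLU networks on randomly oriented separable tasks. The states with a single neuron direction per output sign attract every balanced initial state within $O(\log h)$ tasks. We identify the distribution of the points that are fitted afterwards. We also prove a matching lower bound, with the exact leading constant for long tasks. The main tool is the observation of Min, Mallada and Vidal (2024) that, on orthogonally separable data, each activation can switch in only one direction. They use it once, at a small initialization. We use it at every task switch, where the random orientation of the new task plays the role of small initialization.

**Notations:** We write $[n]=\{1,\dots,n\}$ and $\sigma(z)=\max\{z,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\partial$ denotes the Clarke subdifferential. A neuron with input weight $w$ is *active* on $x$ if $\langle w,x\rangle>0$.

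## 2 Preliminaries

We first describe the training process, and then recall the single-task analysis on which we build.

### 2.1 Problem setting

Fix linearly independent unit vectors $\bar x_1,\dots,\bar x_n\in\mathbb R^n\subset\mathbb R^d$ with labels $y_i\in\{\pm1\}$. Both labels occur. Task $k$ has inputs $x_i=R_k\bar x_i$ and labels $y_i$, where $R_1,R_2,\dots$ are independent Haar-distributed orthogonal matrices. This is the usual idealization of permuted-input benchmarks (Goldfarb and Hand, 2023), and it makes all tasks equally hard.

The network and the objective of task $k$ are

$$f(x;\theta)=\sum_{j=1}^h v_j\sigma(\langle w_j,x\rangle),\qquad \mathcal L_k(\theta)=\sum_{i=1}^n\log\big(1+e^{-y_if(x_i;\theta)}\big)+\frac\lambda2\|\theta\|^2,$$

with $\lambda>0$. Each task is trained by $\dot\theta\in-\partial\mathcal L_k(\theta)$ for time $T>0$, starting where the previous task ended. A point is *fitted* if $y_if(x_i)>0$ at the end of its task.

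Put $b_i=y_ix_i$ and $a_i=1/(1+e^{y_if(x_i)})$. For almost every time,

$$\dot w_j=v_j\xi_j-\lambda w_j,\qquad \dot v_j=\langle\xi_j,w_j\rangle-\lambda v_j,\qquad \xi_j=\sum_i a_ig_{ij}b_i,\tag{1}$$

with gates $g_{ij}\in\partial\sigma(\langle w_j,x_i\rangle)$.

The initial state is *balanced*, meaning $|v_j|=\|w_j\|>0$ for all $j$, and both signs occur among the $v_j$. By (1), $e^{2\lambda t}(v_j^2-\|w_j\|^2)$ is constant (cf. Du et al., 2018), so balance persists. Moreover $|\dot v_j|\le(n+\lambda)|v_j|$, so the sets $\mathcal V_s=\{j:\operatorname{sign}v_j=s\}$ never change. We call the unit vector $u_j=w_j/v_j$ the *direction* of neuron $j$.

Let $M=\sum_jv_j^2$. Since $z/(1+e^z)\le1/2$, we have $\dot M=2\sum_ia_iy_if(x_i)-2\lambda M\le n-2\lambda M$. Hence, at all times,

$$|f(x_i)|\le M\le B:=\max\Big\{M(0),\frac n{2\lambda}\Big\},\qquad a_i\ge a_*:=\frac1{1+e^B}.\tag{2}$$

**Remark 1.** The differential inclusion may have several solutions. Our results hold for any measurable choice that does not depend on future tasks.

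**Remark 2.** The positive constants $c,C,C_0,\dots$ depend only on the base dataset, $B$ and $\min\{T,1\}$. They do not depend on $h$, $d$, $k$ or the failure probability $\delta$. We do not optimize their dependence on $n$ and $B$.

### 2.2 Neuron alignment across tasks: an overview

**Prior analysis of a single task:** Restart the clock at the beginning of a task, fix a neuron, and remove the decay by setting $\omega=e^{\lambda t}w/v(0)$ and $r=e^{\lambda t}v/v(0)$. Then

$$\dot\omega=r\xi,\qquad \dot r=\langle\xi,\omega\rangle,\qquad r=\|\omega\|,\qquad u=\omega/r.\tag{3}$$

Let $z_i=\langle b_i,\omega\rangle$ and $H_{il}=\langle b_i,b_l\rangle$. The matrix $H$ is the same for all tasks. If its entries are nonnegative, then

$$\dot z_i=r\sum_la_lg_lH_{il}\ge0.\tag{4}$$

For a neuron of sign $s$, call a point *own* if $y_i=s$ and *opposite* otherwise. An own point is active when $z_i>0$, and an opposite point is active when $z_i<0$. By (4), the neuron can only gain own points and lose opposite ones. Min et al. (2024) use this monotonicity to bound the time until all activations stop changing. They then take the initialization so small that the output is still negligible at that time.

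**What a stream of tasks changes:** After the first task the weights are no longer small or independent. Each task also has two competing effects. It pulls together neurons that activate the same points, and it separates neurons that activate different points.

**Goal of this paper:** We show that the first effect wins, and we determine how quickly.

## 3 Coalescence of Two-layer ReLU Networks under Continual Training

Our results concern the following datasets.

**Assumption 1.** There are $\mu>0$ and a partition of $[n]$ into *blocks* such that $H_{il}\ge\mu$ when $i,l$ lie in the same block, and $H_{il}=0$ otherwise.

A single block is an orthogonally separable dataset (Phuong and Lampert, 2021). Blocks of size one give orthonormal inputs with arbitrary labels (cf. Boursier et al., 2022).

We next define a rule that predicts which points a neuron will end up activating. Fix a sign $s$ and a block $\beta$ whose set $I$ of own points is nonempty. Let $J=\beta\setminus I$. Consider the convex subgradient flow

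$$\dot{\bar\omega}\in-\tfrac12\partial\Phi(\bar\omega),\qquad \bar\omega(0)=u,\qquad \Phi(\omega)=\sum_{l\in J}\sigma(-\langle b_l,\omega\rangle).\tag{5}$$

It switches off the opposite points and stops at a vector $\pi(u)$. Define the *score*

$$\Psi_\beta(u)=\max_{i\in I}\langle b_i,\pi(u)\rangle .$$

The *fate* $F(u)$ is the set of own points in the blocks with positive score. The *gap* is $\Delta(u)=\min_\beta|\Psi_\beta(u)|$, where the minimum is over blocks that contain own points.

The fate depends only on the vector $(\langle b_i,u\rangle)_{i\le n}$. Let $\mathsf F_s$ be the random fate obtained when this vector has law $\mathcal N(0,H)$, and let

$$q_s=\Pr(\mathsf F_s=\emptyset).$$

One positive own coordinate makes the fate nonempty, so $q_s\le1/2$. A neuron with all preactivations negative has empty fate, so $q_s>0$.

### 3.1 Main results

Fix $\delta\in(0,1/2)$ and put $\Lambda=\log(h/\delta)$. Throughout, $C_0$ is a sufficiently large constant and

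$$d\ge C_0\Lambda^8/\delta^2.\tag{6}$$

For fixed $\delta$, this allows widths up to $\exp(cd^{1/8})$.

**Definition 1.** Sign $s$ has *coalesced at task $k$* if the following hold.

1. At the start of task $k$, $\|u_j-u_l\|\le\delta$ for all $j,l\in\mathcal V_s$.
2. All neurons of $\mathcal V_s$ have the same fate $F$ in task $k$.
3. At the end of the task, the points of $F$ are fitted, and $f(x_i)=0$ at every other point of label $s$.

**Theorem 1 (Coalescence from every state).** *Suppose Assumption 1 and (6) hold. Fix any balanced initial state and any $k\ge C_0\Lambda$. With probability at least $1-\delta$, both signs have coalesced at task $k$. Consequently, the set of fitted points of label $s$ is within total variation distance $\delta$ of $\mathsf F_s$. In particular, it is empty with probability at least $q_s-\delta$.*

**Theorem 2 (Location of the transition).** *Suppose in addition that $|\mathcal V_+|=|\mathcal V_-|=h/2$ and that the initial directions are independent and uniform on the sphere. Let*

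$$k_s=\frac{\log h}{\log(1/q_s)},\qquad W=C_0\log(\Lambda/\delta).$$

*For each sign $s$:*

1. *(Before the transition) With probability at least $1-\delta$, every point of label $s$ is fitted in every task $k\le k_s-W$.*
2. *(After the transition) If $T\ge W$, then for each $k\ge k_s+W$, sign $s$ has coalesced at task $k$ with probability at least $1-\delta$.*

The proofs are in Appendices A–C. We first discuss the consequences.

**The effective width is two:** When both signs have coalesced, $f$ is within $B\delta\|x\|$ of a two-neuron network at the start of the task. The law $\mathsf F_s$ also describes a network that has only one neuron of each sign to begin with. Thus width has no lasting effect on the probability that a point is fitted.

**The price of width:** The fates of a fixed neuron in successive tasks are independent copies of $\mathsf F_s$, so a failure follows coalescence within $O(1)$ tasks in probability. For long tasks, the first task that is not completely fitted is therefore $\min_sk_s\pm O(\log\log h)$.

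**No neuron dies:** In each task, a neuron starts active on a given own point with probability $1/2$, and by (4) it stays active. Every neuron therefore takes part in infinitely many tasks. The network fails because its neurons become inactive together.

**The role of weight decay:** The proofs use $\lambda>0$ only through (2). Theorem 1 thus also holds with $\lambda=0$ if $\theta$ is rescaled between tasks to keep $M\le M_0$, where $M_0\ge M(0)$. In that case take $B=M_0+nT$. Unregularized training agrees with this process until the first rescaling. So with probability at least $1-\delta$, either its weights pass the threshold $M_0$ by task $k$ or its neurons coalesce.

**Resets succeed where width fails:** Suppose that before each task, $m$ neurons of each sign receive fresh uniform directions. By (4) and Lemma 1(a) below, each task is then completely fitted with probability at least $1-n2^{-m}-\delta$, however late it comes. A single reset, even of the whole network, buys only $O(\log h)$ tasks.

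### 3.2 Comparison with prior work

**Theory of plasticity:** Joudaki et al. (2026) show that training cannot leave an exactly duplicated state. Theorem 1 supplies global attraction and a rate, for duplicates up to positive scaling. Wang et al. (2026) construct checkpoints at which gradient descent makes no progress, whereas the bad states here are produced by training. The kernel analysis in arXiv:2612.25645 finds no loss of plasticity at infinite width. Theorem 2(1) agrees with this for a fixed number of tasks, and Theorem 1 shows that the necessary width grows exponentially with that number.

**Alignment on one dataset:** Alignment under small initialization was described by Maennel et al. (2018). It was analyzed for orthogonal data by Boursier et al. (2022), and for orthogonally separable data by Phuong and Lampert (2021) and Min et al. (2024). Englert and Lazić (2022) allow any balanced initialization in which each class activates a neuron of its own sign. Our results show that earlier tasks can destroy this condition.

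**Collapse under stationary training:** SGD noise can attract networks to smaller subnetworks (Chen et al., 2023). Reduced effective width has also been studied under SGD and weight decay on a fixed problem (Liang et al., 2026; Xu et al., 2026). Here there is no gradient noise, and the randomness comes from the tasks. The probabilistic part of our proof adapts contraction on average for iterated random maps (Diaconis and Freedman, 1999). Our maps are discontinuous and depend on the whole network.

### 3.3 Proof sketch for coalescence

**Each task begins like a small initialization:** Let $P$ be the projection onto the span of the new task. With high probability, $\|Pu_j\|\le\kappa$ for all $j$, where $\kappa\asymp\sqrt{\Lambda/d}$. The outputs on the new task are then $O(\kappa)$. By (4), the activations settle within time $O(\kappa)$, while all $a_i$ are still close to $1/2$. The final activation pattern equals $F(u_j)$ unless the gap is $O(\kappa^2)$.

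**A common fate contracts:** Two neurons with the same fate then solve the same linear equation. This conserves $rr'\|u-u'\|^2$, an instance of the imbalance invariant of linear networks (Arora et al., 2018). If the fate is nonempty, both $r$ and $r'$ grow, so the distance shrinks by a fixed factor.

**Contraction beats separation:** Neurons at distance $D$ receive different fates with probability $O(D^{2/3})$. This is small compared with $\sqrt D$, so $\sqrt D$ contracts in expectation. Meeting times therefore have exponential tails, and a union bound over the neurons costs $O(\log h)$ tasks.

**The exact constant:** A neuron is left almost untouched by a task with probability about $q_s$. After $k$ tasks, on the order of $hq_s^k$ neurons are still fresh, and they keep the network plastic. For long tasks, the others form only $O(k)$ tight groups, which merge within $O(\log k)$ further tasks.

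## 4 Illustrative Examples

**Two points:** Let the inputs have opposite labels and inner product $-\rho$, with $0\le\rho<1$. The score of a neuron whose own point is $x_1$ is $z_1+\rho\,\sigma(-z_2)$. Under $\mathcal N(0,H)$, the variable $z_1-\rho z_2$ is independent of $z_2$. Hence

$$q_\pm=\Pr(z_2<0,\ z_1<\rho z_2)+\Pr(z_2>0,\ z_1<0)=\frac14+\frac{\arccos\rho}{2\pi}.$$

For $\rho=0$ the transition is at $\log_2h$. To leading order, doubling the width buys one task.

**Orthonormal inputs:** Here $\mathsf F_s$ is a uniformly random subset of the points of label $s$. A fresh network fits all $n$ points with probability at least $1-n2^{-h/2}-\delta$. An old network fits them all with probability at most $2^{-n/2}+\delta$, and it outputs exactly zero on about half of each class.

**A task that needs four neurons:** A coalesced network also fails outside the family on which it was trained.

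**Corollary 1.** *In Theorem 1, replace task $k$ by the XOR task with positive points $\pm R_ke_1$ and negative points $\pm R_ke_2$. With probability at least $1-2\delta$, at most two of these points are fitted, however long the task is trained. A fresh network initialized as in Theorem 2 fits all four with probability at least $1-4\cdot2^{-h/2}-\delta$.*

## 5 Conclusion

On randomly oriented separable tasks, continual training with weight decay drives a wide two-layer ReLU network to two effective neurons. Width delays this only logarithmically, and we have found the constant for long tasks. The analysis is limited to gradient flow, balanced bias-free networks, high input dimension and Assumption 1. Deep networks, general data and unregularized training with unbounded weights remain open.

## Appendix A. Neuron Dynamics within One Task

### A.1 Properties of the score

The subgradient flow of a finite convex function on $\mathbb R^d$ has a unique solution from each point, and the distance between two solutions is nonincreasing (Brezis, 1973).

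Along (5), every $\langle b_i,\bar\omega\rangle$ is nondecreasing. For $l\in J$, the quantity $\langle b_l,\bar\omega\rangle$ grows at rate at least $1/2$ while it is negative. Hence the flow reaches a minimizer of $\Phi$ by time $2\|Pu\|$ and stays there, so $\pi$ is well defined.

The map $\pi$ is nonexpansive, and it is positively homogeneous because $\Phi$ is. The displacement $\pi(u)-u$ depends only on $(\langle b_l,u\rangle)_{l\in J}$. Consequently, for own points $i$ and some functions $\phi_i\ge0$,

$$\langle b_i,\pi(u)\rangle=\langle b_i,u\rangle+\phi_i\big((\langle b_l,u\rangle)_{l\in J}\big),\qquad |\Psi_\beta(u)-\Psi_\beta(u')|\le\|P(u-u')\|.\tag{7}$$

### A.2 Formal statement

We write $u$ and $u^+$ for the direction of a neuron at the start and at the end of a task. Let $\gamma=1/\cosh(a_*T/2)$.

**Lemma 1.** *There are constants $\kappa_0,C_1$ with the following property. Suppose $\|Pu_j\|\le\kappa\le\kappa_0$ for all $j$ at the start of a task, and put $t_1=9\kappa/\mu$. Call a neuron* decided *if $\Delta(u)>C_1\kappa^2$. Then:*

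*(a) On $[t_1,T]$, no neuron is active on an opposite point.*

*(b) On $[t_1,T]$, a decided neuron is active exactly on $F(u)$.*

*(c) Two decided neurons with the same sign and the same fate satisfy $\|u^+-u'^+\|\le\|u-u'\|+C\kappa$. If that fate is nonempty, they satisfy $\|u^+-u'^+\|\le\gamma\|u-u'\|+C\kappa$.*

*(d) A decided neuron with empty fate has $u^+=(u+\zeta)/\|u+\zeta\|$, where $\zeta=P\zeta$ and $\|\zeta\|\le C\kappa$.*

*(e) A decided neuron with nonempty fate and any neuron of the same sign satisfy $\langle u^+,u'^+\rangle\ge-\gamma-C\kappa$.*

### A.3 Proof of Lemma 1

On the set of times where $z_i=0$, we have $\dot z_i=0$ almost everywhere. Since (4) gives $\dot z_i\ge ra_ig_i$, the gate $g_i$ vanishes almost everywhere on that set. Thus only active points contribute to $\xi$.

From $\|\xi\|\le n$ we get $\|\dot u\|\le n$ and $|\log r|\le nt$. For $t\le t_1$,

$$|f(x_i)|\le\sum_jv_j^2|\langle u_j,x_i\rangle|\le B(\kappa+nt_1).$$

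Choosing $\kappa_0$ small, we obtain $t_1\le T/2$ and

$$|ra_i-\tfrac12|\le C\kappa\le\tfrac14\qquad\text{on }[0,t_1].\tag{8}$$

**Part (a).** For an opposite point $l$, we have $z_l(0)\ge-\kappa$. By (4) and (8), $\dot z_l\ge1/4$ while $z_l<0$ and $t\le t_1$. So $z_l\ge0$ from time $t_0=4\kappa$ on.

**Part (b).** Blocks without own points are covered by (a). Fix another block $\beta$, and let $P_\beta$ project onto its span. Let $t^*$ be the infimum of the times at which an own point of $\beta$ is active, with $t^*=\infty$ if there is none.

The blocks are mutually orthogonal, so before $t^*$ we have $P_\beta\dot\omega=\sum_{l\in J}ra_lg_lb_l$. By (8), on $[0,\min\{t^*,t_0\}]$ this velocity is within $C\kappa$ of an element of $-\frac12\partial\Phi(\omega)$. The map $\partial\Phi$ is monotone and takes values in the span of the block. Therefore $\frac d{dt}\|P_\beta(\omega-\bar\omega)\|\le C\kappa$, and

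$$\|P_\beta(\omega-\bar\omega)\|\le C_1\kappa^2\qquad\text{on }[0,\min\{t^*,t_0\}].\tag{9}$$

This defines $C_1$. There are two cases.

- Suppose $\Psi_\beta(u)<-C_1\kappa^2$. For own points, $\langle b_i,\bar\omega(t)\rangle\le\Psi_\beta(u)$ at all times. So (9) gives $z_i<0$ on the whole closed interval, and $t^*>t_0$ by continuity. Between $t_0$ and $t^*$ no point of the block is active, so $P_\beta\omega$ is constant. Hence $t^*=\infty$.
- Suppose $\Psi_\beta(u)>C_1\kappa^2$. We have $\bar\omega(t_0)=\pi(u)$. If $t^*\ge t_0$, then (9) would give $z_i(t_0)>0$ for some own point, which contradicts $t^*\ge t_0$ by continuity. So an own point is active from $t_0$ on. By (4) and (8), every $z_i$ in the block then grows by at least $\mu(t_1-t_0)/4>\kappa$ on $[t_0,t_1]$. All own points of the block are thus active from $t_1$ on.

**Part (c).** By (a), every neuron has $\dot r=\sum_ia_ig_iz_i\ge0$ on $[t_1,T]$. If an own point $i$ is active on this interval, then $z_i>0$, $\dot r\ge a_*z_i$ and $\dot z_i\ge a_*r$. Comparison with the corresponding linear system gives

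$$r(T)\ge r(t_1)\cosh\big(a_*(T-t_1)\big)\ge r(t_1)/\gamma.\tag{10}$$

By (b), the two neurons have the same $\xi$ on $[t_1,T]$. Then (3) shows that

$$rr'-\langle\omega,\omega'\rangle=\tfrac12rr'\|u(t)-u'(t)\|^2$$

is constant. So the distance does not increase on $[t_1,T]$, and by (10) it is multiplied by at most $\gamma$ if the fate is nonempty. On $[0,t_1]$ it changes by at most $2nt_1$.

**Part (d).** Take $\zeta=\omega(t_1)-\omega(0)$. The vector $\omega$ is constant after $t_1$, and $\|\zeta\|\le nt_1e^{nt_1}$.

**Part (e).** Write $\omega(T)=u+\zeta$ and $\omega'(T)=u'+\zeta'$, and let $r,r'$ be their norms. Both $\zeta$ and $\zeta'$ are nonnegative combinations of the $b_i$, so $\langle\zeta,\zeta'\rangle\ge0$. Also $|\langle u,\zeta'\rangle|\le\kappa(1+r')$ and $|\langle u',\zeta\rangle|\le\kappa(1+r)$. The proof of (c) gives $r'\ge e^{-nt_1}$ and $r\ge e^{-nt_1}/\gamma$. Hence

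$$\langle u^+,u'^+\rangle\ge-\frac{1+\kappa(2+r+r')}{rr'}\ge-\gamma-C\kappa.\qquad\blacksquare$$

## Appendix B. Proof for Theorem 1: Coalescence

### B.1 Auxiliary lemmas

**Lemma 2.** *Fix a sign $s$ and unit vectors $u,u'$, and draw a random task. Then $F(u)$ has the law of $\mathsf F_s$, and for all $t>0$:*

*(a) $\Pr(\|Pu\|>t)\le2ne^{-dt^2/(2n)}$.*

*(b) $\Pr(\Delta(u)\le t/\sqrt d)\le Ct$. For the Gaussian vector that defines $\mathsf F_s$, $\Pr(\Delta\le t)\le Ct$.*

*(c) $\Pr(F(u)\ne F(u'))\le C\|u-u'\|^{2/3}$.*

*(d) For each $c_1>0$ there are $c_2,d_0>0$ such that $\Pr(F(u)=F(u')\ne\emptyset)\ge c_2$ whenever $\|u+u'\|\ge c_1$ and $d\ge d_0$.*

*Proof.* The vector $R_k^\top u$ is distributed as $Z/\|Z\|$ with $Z\sim\mathcal N(0,I_d)$. The first claim follows by homogeneity.

For (a), apply the spherical cap bound $\Pr(|Z_1|/\|Z\|>t)\le2e^{-dt^2/2}$ to each of $n$ coordinates, with threshold $t/\sqrt n$.

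For (b), the event $\Delta\le t$ forces $|\langle b_i,\pi(u)\rangle|\le t$ for some own point $i$. In the Gaussian case, condition on all coordinates except the $i$-th. Its conditional variance is at least $\lambda_{\min}(H)>0$, and the term $\phi_i$ in (7) is fixed. So the probability is at most $Ct$. The spherical case follows because $\|Z\|$ is independent of $Z/\|Z\|$ and $\Pr(\|Z\|^2\le2d)\ge1/2$.

For (c), let $D=\|u-u'\|$. By (7), different fates imply $\Delta(u)\le\|P(u-u')\|$. Since $\mathbb E\|P(u-u')\|^2=nD^2/d$, this has probability at most $Ct+nD^2/t^2$ for every $t>0$. Take $t=D^{2/3}$.

For (d), write $u,u'=\alpha e\pm\alpha'e'$ with $e,e'$ orthonormal, $\alpha\ge c_1/2$ and $|\alpha'|\le1$. Consider the event that $\frac{c_1}2\langle b_i,e\rangle>|\langle b_i,e'\rangle|$ for all $i$. On this event both fates contain all own points. Its probability does not depend on $e,e'$. It has a positive limit as $d\to\infty$, because the two coordinate vectors, multiplied by $\sqrt d$, converge to independent $\mathcal N(0,H)$ vectors. $\blacksquare$

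**Choice of parameters:** Let $\eta>0$ be small. The constants $c,C$ below do not depend on $\eta$. We fix $\eta$ after them, and $C_0$ after $\eta$. Set

$$\epsilon=\eta^2\delta\Lambda^{-5/2},\qquad L=\log(h/\epsilon),\qquad\kappa=\sqrt{4nL/d}.$$

Since $1<\Lambda\le L\le(4+2\log(1/\eta))\Lambda$, condition (6) gives

$$\epsilon L^{5/2}\le\eta\delta,\qquad\kappa L\le\eta\epsilon.\tag{11}$$

Call a task *good* if $\|Pe\|\le\kappa\|e\|$ for every vector $e$ of the form $u_j$ or $u_j-u_l$ at its start. Lemma 1 applies to good tasks. Call a task *safe for neuron $j$* if it is good and $\Delta(u_j)>3\epsilon\kappa$. By Lemma 2 and (11), conditionally on the past,

$$\Pr(\text{not good})\le2n\epsilon^2,\qquad\Pr(j\text{ undecided})\le C\epsilon,\qquad\Pr(\text{not safe for }j)\le C\epsilon\sqrt L.\tag{12}$$

The next two lemmas show that neurons meet quickly and then stay together.

**Lemma 3.** *Let $D_k$ be the distance, after task $k$, between the directions of two neurons of the same sign. Conditionally on the history up to the end of task $k_0$,*

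$$\Pr(D_k>\epsilon\text{ for all }k_0\le k\le k_0+m)\le C\epsilon^{-1/2}e^{-cm}.$$

*Proof.* Let $\bar\gamma=1/\cosh(a_*\min\{T,1\}/2)$, so that $\gamma\le\bar\gamma<1$. Put $V_k=\sqrt{\min\{D_k,D_*\}}$, where $D_*\le1$ is a small constant.

*Small distances.* Suppose $\epsilon<D_k\le D_*$. By (12) and Lemma 2(c), outside an event of probability $CD_k^{2/3}$, the next task is good and both neurons are decided with the same fate. The fate of the first neuron is nonempty with probability at least $1/2$. Lemma 1(c) and $\kappa\le\eta D_k$ then give

$$\mathbb E[V_{k+1}\mid\text{past}]\le\Big(\tfrac12\sqrt{\bar\gamma+C\eta}+\tfrac12\sqrt{1+C\eta}+CD_*^{1/6}\Big)V_k\le\rho_0V_k.$$

Here $\rho_0=(3+\sqrt{\bar\gamma})/4<1$, and the last step holds once $D_*$ and $\eta$ are small.

*Large distances.* Suppose $D_k>D_*$. Then all later values of $V$ are at most $V_k$. With probability at least $1/4$, Lemma 1(e) applies to the next task and gives $\|u^++u'^+\|^2\ge1-\bar\gamma$. Equivalently, $D_{k+1}^2\le3+\bar\gamma$.

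From any distance $D$ in this range, Lemma 2(d), (12) and Lemma 1(c) show that the next distance is at most $\bar\gamma D+C\kappa$ with probability at least $c_2/2$. This new distance is again in the range. Iterating, we find constants $N$ and $p>0$ such that $D_{k+N}\le D_*/4$ with probability at least $p$. Hence $\mathbb E[V_{k+N}\mid\text{past}]\le(1-p/2)V_k$.

*Conclusion.* Let $\tilde V_k=V_k$ if $D_{k_0},\dots,D_k$ all exceed $\epsilon$, and $\tilde V_k=0$ otherwise. The two cases show that $\tilde V$ is a supermartingale whose expectation contracts by the factor $\max\{\rho_0,1-p/2\}$ every $N$ steps. On the event in the lemma, $\tilde V_{k_0+m}\ge\sqrt\epsilon$. Markov's inequality finishes the proof. $\blacksquare$

**Lemma 4.** *Suppose neurons $j,l$ have the same sign and $\|u_j-u_l\|\le\epsilon$ at a task boundary. Suppose the next $m\le\eta^{-1/2}L$ tasks are safe for $j$. Then in each of these tasks both neurons are decided and have the same fate, and their distance at the task boundaries stays at most $2\epsilon$.*

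*Proof.* Suppose the distance is at most $2\epsilon$ at the start of a safe task. By (7), corresponding scores differ by at most $2\epsilon\kappa$. So the fates agree, and both gaps exceed $\epsilon\kappa\ge C_1\kappa^2$. By Lemma 1(c), the distance grows by at most $C\kappa$. Since $Cm\kappa\le C\sqrt\eta\,\epsilon\le\epsilon$, the claim follows by induction. $\blacksquare$

### B.2 Proof of coalescence

*Proof of Theorem 1.* Choose one reference neuron of each sign. Let $m=\lceil AL\rceil$, where $A=2/c$ and $c$ is the constant in Lemma 3. For large $C_0$ we have $k>m$.

Apply Lemma 3 with $k_0=k-1-m$ and take a union bound over the neurons. Except with probability $Ch\epsilon^{-1/2}e^{-2L}\le C\epsilon$, each neuron comes within $\epsilon$ of its reference at one of the boundaries $k_0,\dots,k-1$. By (12), except with probability $C\epsilon L^{3/2}$, tasks $k_0+1,\dots,k$ are safe for both references. By (11), the total failure probability is at most $\delta$.

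Outside these events, Lemma 4 shows that every neuron starts task $k$ within $2\epsilon$ of its reference, is decided, and shares the reference's fate. At the end of the task, Lemma 1(a) and (b) show that a point in this fate activates exactly the neurons of its own sign. Every other point activates no neuron. Thus both signs have coalesced.

The reference directions at the start of task $k$ are independent of $R_k$. By Lemma 2, their fates have the laws of $\mathsf F_+$ and $\mathsf F_-$, which gives the total variation bound. $\blacksquare$

*Proof of Corollary 1.* Let $x=R_ke_1$. The axis $R_ke_2$ is treated in the same way with the signs exchanged. By (1), a positive neuron that is active on one of $\pm x$ stays active on it, and hence never activates the other.

By the preceding proof, with probability at least $1-\delta$ all neurons start within $2\epsilon$ of their references. This event is independent of $R_k$. As in (12), except with probability $C\epsilon\sqrt L$, the task is good and the positive reference satisfies $|\langle u,x\rangle|>3\epsilon\kappa$. All positive neurons then activate the same one of $\pm x$, and the other point is never fitted.

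In a fresh network, each of the four points activates a neuron of its own sign, except with probability $4\cdot2^{-h/2}$. For a negative neuron, $|\langle\omega,x\rangle|$ decreases whenever it is nonzero. If the task is good, the argument for (8) shows that it does so at rate at least $1/4$ up to time $4\kappa$. It is therefore zero from then on, and all four points are fitted. $\blacksquare$

## Appendix C. Proof for Theorem 2: Location of the Transition

We keep the parameters of Appendix B. Fix a sign $s$ and write $q=q_s$.

### C.1 Before the transition

Let $K=\lfloor k_s-W\rfloor\le2L$, and assume $K\ge1$. Write $P_k$ and $\Psi^k_\beta$ for the projection and the scores of task $k$. Let $E$ be the event that $\|P_kP_{k'}\|\le\sqrt n\,\kappa$ for all $k'<k\le K$. Apply Lemma 2(a) to an orthonormal basis of each earlier span, and use (12). With probability at least $1-CL^2\epsilon^2\ge1-\delta/2$, the event $E$ holds and the first $K$ tasks are good.

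Say that a direction $u$ is *reserved for task $k$* if, for all blocks with own points,

$$\Psi_\beta^{k'}(u)<-\epsilon\kappa\quad\text{for all }k'<k,\qquad\Psi_\beta^k(u)>\epsilon\kappa.$$

**A reserved neuron fits its task.** Work on the event above, and let a neuron's initial direction $u$ be reserved for task $k\le K$. We show by induction that the neuron is decided with empty fate before task $k$, and decided with all own points in its fate at task $k$.

Suppose the claim holds before task $k'\le k$. By Lemma 1(d), the current direction is $\tilde u/\|\tilde u\|$, where

$$\tilde u=u+\sum_{m<k'}\zeta_m,\qquad\zeta_m=P_m\zeta_m,\qquad\|\zeta_m\|\le C\kappa .$$

Here we used that the normalizing factors stay between $(1-C\kappa)^K\ge3/4$ and $(1+C\kappa)^K\le2$. On $E$,

$$\|P_{k'}(\tilde u-u)\|\le CK\kappa^2\le\epsilon\kappa/2 .$$

By (7) and homogeneity, the current scores have the same signs as those of $u$, and magnitude at least $\epsilon\kappa/4>C_1\kappa^2$. This completes the induction. By Lemma 1(a) and (b), all points of label $s$ are fitted in task $k$.

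**Reserved neurons exist.** Condition on rotations that satisfy $E$, and write $u=Z/\|Z\|$ with $Z\sim\mathcal N(0,I_d)$. The inner products of $Z$ with the signed inputs of the first $k$ tasks form a Gaussian vector. Its covariance $\Sigma$ satisfies

$$(1-\chi)\Sigma_0\preceq\Sigma\preceq(1+\chi)\Sigma_0,\qquad\Sigma_0=I_k\otimes H,\qquad\chi=CK\kappa .$$

Its density is therefore at least $\big(\frac{1-\chi}{1+\chi}\big)^{nk/2}$ times that of $\mathcal N(0,(1-\chi)\Sigma_0)$. By (11), this factor is at least $1/2$.

Under the latter law the tasks are independent. By Lemma 2(b), the probability under this law that all scores have the required signs and magnitude above $\epsilon\kappa\sqrt{2d}$ is at least

$$c\,(q-C\epsilon\sqrt L)^{k-1}\ge c\,q^k,$$

where we used (11) again. If also $\|Z\|^2\le2d$, then $u$ is reserved. We have $\Pr(\|Z\|^2>2d)\le e^{-d/8}$, which by (6) is negligible compared with $q^k\ge1/h$. So each neuron is reserved for task $k$ with probability at least $c\,q^k\ge c\,2^W/h$.

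The $h/2$ initial directions are independent given the rotations. The probability that some task $k\le K$ has no reserved neuron is thus at most $K\exp(-c\,2^W)\le\delta/2$. This proves part 1. $\blacksquare$

**Remark 3.** The fit is also quantitative. For the reserved neuron and any own point, $\frac d{dt}(r+z_i)\ge a_i(r+z_i)$ on $[t_1,T]$. If all $|v_j(0)|=h^{-1/2}$, this neuron has $|v|\ge\frac12e^{-\lambda kT}h^{-1/2}$ at time $t_1$ of task $k$. Using $z_i\le r$ and (2), we get

$$\frac1T\int_{t_1}^Ta_i\,dt\le(k+1)\lambda+\frac{\log(4\sqrt{Bh})}T .$$

At a point missed by a coalesced network, in contrast, $a_i=1/2$ on all of $[t_1,T]$.

### C.2 After the transition

For large $C_0$, the condition $T\ge W$ gives $\gamma\le\epsilon/4$. Say that a task *captures* a neuron if the task is good and the neuron is decided with nonempty fate. By Lemma 1(c), two neurons of $\mathcal V_s$ captured by the same task with the same fate end it at distance at most $2\gamma+C\kappa\le\epsilon$.

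With $A$ as in B.2, set

$$m_1=\Big\lceil\frac L{\log(1/q)}\Big\rceil,\qquad m_2=\lceil A\log(1/\epsilon)\rceil .$$

Then $m_1+m_2\le CL$. Also $m_1+m_2\le k_s+C\log(1/\epsilon)<k$ for large $C_0$. Consider the $m_1+m_2$ tasks immediately before task $k$, and fix a reference neuron in $\mathcal V_s$.

**Every neuron joins a group.** By (12), a task fails to capture a given neuron with conditional probability at most $q+C\epsilon$. So all neurons of $\mathcal V_s$ are captured during the first $m_1$ of these tasks, except with probability

$$h(q+C\epsilon)^{m_1}\le\epsilon(1+C\epsilon/q)^{m_1}\le2\epsilon .$$

Group the neurons by the first of these tasks that captures them and by their fate in it. There are at most $2^nm_1\le CL$ groups. The *leader* of a group is its member of least index. The leader is known at the end of the task that creates the group, and all members are then within $\epsilon$ of it.

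**Groups stay together.** Apply (12) conditionally to each group and each later task up to $k$. Except with probability $C\epsilon L^{5/2}$, all these tasks are safe for the corresponding leader, and all $m_1+m_2+1$ tasks are safe for the reference.

**Leaders meet the reference.** By Lemma 3, every leader comes within $\epsilon$ of the reference at a boundary of the last $m_2$ tasks before task $k$, except with probability $CL\epsilon^{-1/2}e^{-cm_2}\le CL\epsilon$.

By (11), the three failure probabilities sum to at most $\delta$. Outside these events, apply Lemma 4 to each member and its leader, and to each leader and the reference. All neurons of $\mathcal V_s$ start task $k$ within $4\epsilon\le\delta/2$ of the reference, are decided, and share its fate. Lemma 1(a) and (b) give the last condition of Definition 1. This proves part 2. $\blacksquare$
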